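# Retraining a Probabilistic Deterministic Finite State Automaton on its own Output: Collapse to the Loop-Erased Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a chain of learners, each of which fits a probabilistic deterministic finite automaton (PDFA), by relative frequencies, to $m$ strings generated by its predecessor. The chain eventually collapses to a single string. We show that this string has exactly the distribution of the loop-erased random walk of the original automaton, whatever the value of $m$. We also determine the time to collapse. For automata with $n$ states and expected string length $L$, the worst-case expected number of generations is asymptotic to $2m(\sqrt{\ln L}+\sqrt{\ln\min(n,L)})^2$ as $m,L\to\infty$. Moreover, the probability of not having collapsed decays at an explicit exponential rate that is the same for every automaton containing a cycle.

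*Key words:* Machine learning, probabilistic automata, model collapse, loop-erased random walk

## 1 Introduction

A probabilistic deterministic finite automaton (PDFA) produces a string by taking a random walk on a labelled directed graph, from an initial state to a final state. The labels determine the walk, so once the graph is known, the transition probabilities can be estimated by counting. Markov chains with an absorbing state, and $k$-gram models of sentences, are special cases.

Palmer and Goldberg [11], building on Clark and Thollard [3], show that PDFAs with distinguishable states can be PAC-learned in variation distance from a number of strings that does not depend on their expected length. Their hypothesis is not smoothed. With high probability its graph is a subgraph of the target's, and its probabilities come from the observed uses of each transition. Such a hypothesis can serve as the target for a second learner, and so on. This suggests a question: when a PDFA is handed down a chain of unsmoothed learners, what is left of it at the end, and how long does the end take to come?

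Chains of learners have been studied in several settings, including

- the Wright–Fisher model of genetic drift,
- model collapse under recursive training, and
- iterated inference of automata and $k$-gram models.

The Wright–Fisher model (see Ewens [5]) repeatedly replaces a distribution on a finite set by the empirical distribution of $m$ draws. After $O(m)$ generations in expectation one element remains. Each frequency is a bounded martingale, so the survivor is a draw from the original distribution.

Shumailov et al. [14] drew attention to this phenomenon in generative models. Seddik et al. [13] analyse it for the next-symbol distribution of a fixed context. Suresh et al. [15] obtain rates of collapse for discrete, Poisson and Gaussian families. For language models their theorems cover unigrams, and they examine longer contexts experimentally.

Crutchfield and Whalen [4] introduced the iterated inference of deterministic probabilistic machines under the name "structural drift", and studied its outcomes and duration mainly by simulation. Riis [12] describes the fixed points of $k$-gram retraining in the limit of infinite samples. These two papers fix the number of symbols in a generation, whereas we follow [11] in fixing the number of strings. We know of no earlier result giving either the law of the outcome or the time to collapse for general automata with cycles.

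Cycles defeat the Wright–Fisher argument. The expected usage of each transition is still a martingale, but it is not uniformly integrable. Indeed, averaged over the randomness of the chain, the length of a string is exactly $L$ in every generation, and yet the surviving string has length at most the number of states $n$.

In this paper we answer both parts of the question for all PDFAs, assuming that each learner identifies states correctly and uses relative frequencies. The survivor is distributed as follows: *generate one string from the original automaton and erase its loops*. This is exact for every sample size $m$. The reason is that the loop-erased distribution of the fitted automaton is an unbiased estimate of that of its target, although it is a ratio of determinants in the estimated probabilities.

The expected number of generations until collapse is at most

$$(2m+2)\left(\sqrt{8+\ln L}+\sqrt{8+\ln\min(n,L)}\right)^2,$$

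and this is asymptotically tight, including the constant. In particular it is $O(m\log 2L)$ regardless of the numbers of states and symbols. Thus the one parameter that [11] removes from the sample size suffices, together with $m$, to bound the lifetime of the chain.

Our argument has two parts. Section 4 proves unbiasedness by combining two classical descriptions of the tree of last exits of a walk. One is the BEST theorem [1], which underlies Whittle's formula for transition counts [16] and the shuffling algorithm of Kandel et al. [8]. The other is Wilson's theorem [17] on Lawler's loop-erased walk [10]. Section 5 extends the same bijection to show that loops shrink at a universal rate. The parts are combined in Section 6, and the matching lower bounds are in the appendix.

## 2 Terms and Definitions

We use the model of [11].

**Definition 1** *A PDFA $A=(Q,\Sigma,q_0,q_f,\tau,\gamma)$ consists of*

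- *a finite set $Q$ of states, containing the initial state $q_0$,*
- *a final state $q_f\notin Q$ and a finite alphabet $\Sigma$,*
- *for each $q\in Q$, a probability distribution $\gamma(q,\cdot)$ on $\Sigma$,*
- *for each pair $e=(q,\sigma)$ with $\gamma(e)>0$, called a transition out of $q$, a destination $\tau(e)\in Q\cup\{q_f\}$.*

*Every state is required to lie on some walk from $q_0$ to $q_f$.*

We identify a string generated by $A$ with its walk from $q_0$ to $q_f$. The *weight* $\gamma(w)$ of a walk $w$ is the product of the probabilities of its transitions, and a string $s$ is generated with probability $D_A(s)=\gamma(s)$. Self-loops count as cycles. The variation distance between distributions is $L_1(D,D')=\sum_s|D(s)-D'(s)|$.

Let $P$ be the $Q\times Q$ matrix of one-step probabilities. Since $q_f$ is reachable from every state, $P$ and its principal submatrices have spectral radius less than 1.

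Let $n_e(s)$ be the number of times $s$ uses transition $e$, and $n_q(s)$ the number of times it leaves state $q$. We write

- $x_e$ and $x_q$ for the expectations of $n_e(s)$ and $n_q(s)$, so that $x_e=x_q\gamma(e)$ for $e$ out of $q$,
- $h_q$ for the probability that a string visits $q$,
- $r_q$ for the probability that a walk started at $q$ returns to $q$,
- $g_q=r_q/(1-r_q)$ for the expected number of such returns.

By the Markov property,

$$\Pr(n_q(s)\ge k)=h_qr_q^{k-1}\quad(k\ge1),\qquad x_q=\frac{h_q}{1-r_q}=h_q(1+g_q).\tag{1}$$

All these quantities are taken to be zero for a state or transition that is absent from an automaton. The expected length of a string is $L=\sum_qx_q\ge1$.

**Definition 2** *The loop erasure of a string $s$ is the walk that starts at $q_0$ and, at each state it reaches, takes the transition by which $s$ leaves that state for the last time. We write $\Lambda_A$ for the distribution of the loop erasure of $s\sim D_A$.*

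The times of these last departures increase, so the loop erasure is a path to $q_f$ with no repeated state. It is also the path obtained by deleting the cycles of $s$ in the order in which they are completed. For a $k$-gram model, this means cutting a sentence back whenever a context recurs.

## 3 Retraining the PDFA

Given a sample $(s_1,\dots,s_m)$ of strings of $A$, let $N_e=\sum_in_e(s_i)$ and $N_q=\sum_in_q(s_i)$. The *fitted automaton* $\hat A$ has the states and transitions of $A$ that have positive counts, with probabilities $\hat\gamma(e)=N_e/N_q$ for $e$ out of $q$. It is a PDFA, and it maximises the likelihood of the sample on the graph of $A$. Figure 1 shows the process that we study.

> **Algorithm 1**
>
> Input: a PDFA $A_0=A$ and a sample size $m\ge1$.
>
> For $t=0,1,2,\dots$
>
> 1. draw $m$ strings independently from $D_{A_t}$;
> 2. trace them through $A_t$ to obtain the counts $N_e$ and $N_q$;
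> 3. delete the states and transitions that were not used;
> 4. give each remaining transition $e$ out of $q$ probability $N_e/N_q$;
> 5. call the result $A_{t+1}$.

*Fig. 1. Retraining an automaton on its own output*

A hat marks a quantity computed in $\hat A$, and a superscript $(t)$ marks one computed in $A_t$.

**Definition 3** *A PDFA is collapsed if every state has exactly one outgoing transition. The collapse time $T$ is the least $t$ for which $A_t$ is collapsed. If $T$ is finite, the only string generated by $A_T$ is called the survivor.*

A collapsed automaton is unchanged by further retraining.

Algorithm 1 idealises the learner of [11] in three ways. It is given the graph, as is automatic for a $k$-gram model. It uses relative frequencies, where [11] uses closely related estimates based on waiting times. Finally, it keeps every transition that it sees; Corollary 14 allows rare ones to be discarded.

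We shall use the following well-known property of relative frequencies throughout.

**Proposition 4** *We have $\hat x_q=N_q/m$ and $\hat x_e=N_e/m$. Hence $x_q^{(t)}$, $x_e^{(t)}$ and $L^{(t)}$ are martingales.*

**Proof:** Each arrival at a state is followed by a departure, so

$$N_q=m\,\mathbf 1[q=q_0]+\sum_{e:\,\tau(e)=q}N_e.\tag{2}$$

Thus the row vector $(N_q/m)$ solves $y=\mathbf 1_{q_0}+y\hat P$. So does $(\hat x_q)$, and the solution is unique. Multiplying by $\hat\gamma(e)$ gives the formula for $\hat x_e$, and taking expectations gives the last statement. □

## 4 Analysis of the Loop-Erased Distribution

A *selection* on $U\subseteq Q$ is a choice of one outgoing transition at each state of $U$. In a *random selection* the choices are made independently according to $\gamma$. Let $Z(U)$ be the probability that a random selection on $U$ contains no cycle, with $Z(\emptyset)=1$. An acyclic selection on $Q$ contains a unique path from $q_0$ to $q_f$, which we call its *trunk*.

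We start with the Markov chain tree formula and the part of Wilson's theorem [17] that we need. The proof is included for completeness.

**Proposition 5** *For every PDFA $A$:*

*(a) $Z(Q)>0$, and $1+g_q=Z(Q\setminus\{q\})/Z(Q)$ for all $q\in Q$.*

*(b) The trunk of a random selection on $Q$, conditioned on being acyclic, has distribution $\Lambda_A$.*

**Proof:** Let $F$ be the $U\times U$ adjacency matrix of a random selection on $U$. If the selection is acyclic then $F$ is nilpotent and $\det(I-F)=1$. Otherwise the rows of $I-F$ indexed by a cycle sum to zero, and $\det(I-F)=0$. The rows of $F$ are independent and its mean is the submatrix $P_U$. By multilinearity, $Z(U)=\det(I-P_U)$, which is nonzero.

By Cramer's rule, the total weight of the closed walks at $q$ that stay in $U$, including the empty walk, is

$$(I-P_U)^{-1}(q,q)=Z(U\setminus\{q\})/Z(U).\tag{3}$$

Taking $U=Q$ proves (a).

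Let $w=e_1\cdots e_\ell$ be a path from $q_0$ to $q_f$ whose transitions leave distinct states $v_1,\dots,v_\ell$. The strings with loop erasure $w$ are exactly those of the form $c_1e_1\cdots c_\ell e_\ell$, where $c_i$ is a closed walk at $v_i$ that avoids $v_1,\dots,v_{i-1}$. This decomposition is unique. Summing over each $c_i$ using (3), the product telescopes to

$$\Lambda_A(w)=\gamma(w)\,\frac{Z(Q\setminus\{v_1,\dots,v_\ell\})}{Z(Q)}.\tag{4}$$

A selection on $Q$ is acyclic with trunk $w$ precisely when it contains $w$ and has no cycle among the other states. So (4) is also the conditional probability in (b). □

Now fix the counts $N=(N_e)$ of some sample, and hence the fitted automaton $\hat A$. A *listing* of $N$ assigns to each state $q$ of $\hat A$ a list in which each transition $e$ out of $q$ occurs $N_e$ times. Its *last selection* consists of the last entry of each list. In a uniformly random listing the lists are independent, and the list of $q$ ends with $e$ with probability $N_e/N_q$. Thus the last selection of a uniformly random listing is a random selection for $\hat A$.

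A sequence of walks with total counts $N$ *produces* a listing, obtained by recording the departures from each state in order. Part (a) of the next proposition is the bijection behind the BEST theorem [1]. Part (b) is a variant that we need in Section 5.

**Proposition 6** *Fix the counts $N$ of a sample of $m$ strings.*

*(a) The samples with counts $N$ are in bijection with the listings of $N$ whose last selection is acyclic. The trunk of that selection is the loop erasure of the last string $s_m$.*

*(b) Suppose that the last selection of a listing has a cycle, but has no cycle avoiding state $q$. Then the listing is produced by $m$ strings followed by a nonempty closed walk at $q$.*

**Proof:** In a sample, the last departure from a state leads either to $q_f$ or to a state whose last departure is later. So the last selection is acyclic. The last departure from $q_0$ takes place in $s_m$, and therefore so do the last departures from all states on the trunk. Hence the trunk is the loop erasure of $s_m$.

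Conversely, take any listing. Walk from $q_0$, at each step following and crossing off the first remaining entry in the list of the current state. On reaching $q_f$, restart at $q_0$, until $q_f$ has been reached $m$ times. By (2), the number of arrivals at a state $v$, including starts, cannot exceed $N_v$. So we never meet an empty list, and we obtain $m$ strings. If the listing was produced by a sample, this procedure recovers that sample.

The remaining entries are *balanced*: none leads to $q_f$, and every state is entered and left by equally many of them. Suppose that some state has a remaining entry. Then the last entry of its list remains, and by balance it leads to a state that also has a remaining entry. Repeating this step shows:

(∗) If the remaining entries are balanced and there is at least one, then the last selection has a cycle all of whose states have remaining entries.

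So if the last selection is acyclic, nothing remains. This proves (a).

For (b), continue the procedure from $q$ until an empty list is met. By balance this can happen only at $q$, so we have traced a closed walk. The remaining entries are again balanced, and $q$ has none. By (∗) and the hypothesis, nothing remains. The closed walk is nonempty, since otherwise the last selection would be acyclic by (a). □

**Theorem 7** *For every PDFA $A$, every $m\ge1$ and every string $w$,*

$$E[\Lambda_{\hat A}(w)]=\Lambda_A(w).$$

**Proof:** All samples with counts $N$ have the same probability $\prod_e\gamma(e)^{N_e}$. So by Proposition 6(a), given $N$, the listing of the sample is uniform among those with acyclic last selection. Its last selection is therefore a random selection for $\hat A$, conditioned on being acyclic. By Proposition 5(b) its trunk has distribution $\Lambda_{\hat A}$. Since the trunk is the loop erasure of $s_m$,

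$$\Lambda_{\hat A}(w)=\Pr(\text{the loop erasure of }s_m\text{ is }w\mid N).$$

Taking expectations completes the proof. □

## 5 Finding the Time to Collapse

We show that the loops at each state shrink, that a state with little looping comes to favour one transition, and that the other transitions then disappear.

**Notation.** Let $W$ be the average of $m$ independent exponential variables of mean 1, so that $mW$ has the gamma distribution of shape $m$. For $0\le\alpha\le1$ put

$$\rho(\alpha)=E[W^\alpha]=\frac{\Gamma(m+\alpha)}{\Gamma(m)\,m^\alpha},\qquad\kappa(\alpha)=-\ln\rho(\alpha).$$

Then $\kappa(0)=\kappa(1)=0$, and $-\kappa''(\alpha)=\sum_{j\ge0}(m+\alpha+j)^{-2}$ lies between $1/(m+1)$ and $1/(m-\frac12)$. Consequently

$$\frac{\alpha(1-\alpha)}{2m+2}\le\kappa(\alpha)\le\frac{\alpha(1-\alpha)}{2m-1}\le\frac1{4m}.\tag{5}$$

Suresh et al. [15] use such fractional moments for the variance of a retrained Gaussian, which is multiplied by an independent gamma variable in each generation. In an automaton, the evolution of $g_q$ depends on the whole graph. The next result shows that a comparison with a gamma multiplier nevertheless holds at every state.

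**Proposition 8** *Let $u_q=\min(g_q,x_q)$. For $0<\alpha<1$,*

$$E[\hat u_q^{\,\alpha}]\le\rho(\alpha)\,u_q^\alpha.$$

**Proof:** We drop the subscript $q$ from $g,h,r,u,x$. If $r=0$ then $q$ lies on no cycle and $\hat u=0$, so assume $r>0$. It suffices to construct $W$, with the distribution above, jointly with the sample so that

$$E[\hat u\mid W]\le uW.\tag{6}$$

The proposition then follows by Jensen's inequality. Below, the $\xi_i$ and $\xi_i'$ are independent exponential variables of mean 1.

*Case 1: $h\le r$, so that $u=x$.* A Poisson variable with random mean $g\xi_i$ is at least $k$ with probability $r^k$. By (1), we may generate $n_q(s_i)$ by multiplying such a variable by an independent Bernoulli variable of mean $h/r$. Then $E[n_q(s_i)\mid\xi_i]=x\xi_i$. Taking $W$ to be the average of $\xi_1,\dots,\xi_m$, Proposition 4 gives $E[\hat x\mid W]=xW$. This implies (6).

*Case 2: $h>r$, so that $u=g$.* Let $N$ be the counts of a sample with $N_q>0$. Let $M(N)$ be the number of its listings, and put $\gamma^N=\prod_e\gamma(e)^{N_e}$. By Proposition 6(a), $\Pr(N)=\gamma^NM(N)\hat Z(\hat Q)$. Applying Proposition 5(a) to $\hat A$,

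$$\hat g\,\Pr(N)=\gamma^NM(N)\left(\hat Z(\hat Q\setminus\{q\})-\hat Z(\hat Q)\right).$$

The right-hand side is $\gamma^N$ times the number of listings that satisfy the hypothesis of Proposition 6(b). Each of these is produced by a sequence $(s_1,\dots,s_m,c)$ of weight $\gamma^N$, where $c$ is a nonempty closed walk at $q$. The sequence determines both $N$ and the listing.

The closed walks at $q$ that leave $q$ exactly $k$ times have total weight $r^k$. Summing over $N$, we obtain for every function $\phi\ge0$

$$E[\hat g\,\phi(N_q)]\le\sum_{k\ge1}r^k\,E[\phi(N_q+k)]=g\,E[\phi(N_q+Y)],\tag{7}$$

where $Y$ is independent of the sample and $\Pr(Y=k)=(1-r)r^{k-1}$ for $k\ge1$.

We now add noise that removes the dependence on $h$ and $r$, using the self-decomposability of the exponential distribution (see Gaver and Lewis [6]). With the exponential variables independent of the sample and of $Y$, let

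$$W(k)=\frac1m\left(\frac{\xi_1+\dots+\xi_k}{1+g}+(1-h)(\xi'_1+\dots+\xi'_m)\right).$$

The variable $(\xi_1+\dots+\xi_Y)/(1+g)$ is exponential with mean 1. By (1), each $n_q(s_i)$ is zero with probability $1-h$ and is otherwise distributed as $Y$. So $mW(N_q)$ is a sum of $m$ independent terms, each with Laplace transform

$$\left(1-h+\frac h{1+z}\right)\frac1{1+(1-h)z}=\frac1{1+z}.$$

Hence $mW(N_q)$ is gamma of shape $m$, and $mW(N_q+Y)$ is gamma of shape $m+1$. The ratio of the second density to the first, at the point $y$, is $y/m$.

Put $W=W(N_q)$. For any measurable $f\ge0$, applying (7) with $\phi(k)=E[f(W(k))]$ gives

$$E[\hat g\,f(W)]\le g\,E[Wf(W)].$$

Thus $E[\hat g\mid W]\le gW$, which implies (6). □

We measure the amount of choice at state $q$ by

$$\Psi_q=x_q\Big(1-\sum_{e\text{ out of }q}\gamma(e)^2\Big).$$

This plays the role of heterozygosity in the Wright–Fisher model.

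**Proposition 9** *We always have $E[\hat\Psi_q]\le\Psi_q$. If $g_q\le\frac13$, then $E[\hat\Psi_q]\le(1-\frac1{3m})\Psi_q$.*

**Proof:** We again drop subscripts. If $\Psi=0$ then $\hat\Psi=0$, so assume $\Psi>0$. Vectors below are indexed by the transitions out of $q$, and $|\cdot|$ is the Euclidean norm.

Let $\Delta(s)$ have coordinates $n_e(s)-\gamma(e)n_q(s)$. It is a sum of martingale differences, one for each departure from $q$, each with conditional mean square $1-|\gamma|^2$. Hence $E[\Delta(s)]=0$ and $E|\Delta(s)|^2=\Psi$. Put $\Delta=\sum_i\Delta(s_i)$. With the convention $0/0=0$,

$$m\hat\Psi=N_q-\frac{\sum_eN_e^2}{N_q}=N_q(1-|\gamma|^2)-2\gamma\cdot\Delta-\frac{|\Delta|^2}{N_q}.$$

Taking expectations gives

$$E[\hat\Psi]=\Psi-\frac1mE\left[\frac{|\Delta|^2}{N_q}\right],\tag{8}$$

which proves the first statement.

For the second, we claim that

$$E\left[|\Delta(s)|^2n_q(s)\right]\le(2+3g)\Psi.\tag{9}$$

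This is immediate if $r=0$. Otherwise, condition on $s$ visiting $q$, and let $K=n_q(s)-1$, which is geometric with mean $g$. Let $\beta$ be the distribution of a departure from $q$ given that the walk returns, and $\beta'$ its distribution given that it does not. Then $\gamma=r\beta+(1-r)\beta'$.

Given $K$, the departures are independent, the first $K$ with distribution $\beta$ and the last with distribution $\beta'$. The conditional mean of $\Delta(s)$ is therefore $(1-r)(K-g)(\beta-\beta')$. Adding the conditional variance,

$$E\left[|\Delta(s)|^2\mid K\right]=c_0+c_1K+c_2(K-g)^2$$

for some constants $c_0,c_1,c_2\ge0$. The moments of the geometric distribution give

$$E[K+1]=1+g,\qquad E[(K+1)K]=(2+2g)E[K],$$

$$E[(K+1)(K-g)^2]=(2+3g)E[(K-g)^2],$$

and (9) follows.

Now expand $E[|\Delta|^2N_q]$ over the $m$ strings. Terms containing $\Delta(s_i)\cdot\Delta(s_j)$ with $i\ne j$ vanish by independence. If $g\le\frac13$ then $x\le\frac43$, so

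$$E\left[|\Delta|^2N_q\right]\le m(2+3g)\Psi+m(m-1)x\Psi\le3m^2\Psi.$$

By the Cauchy–Schwarz inequality, $E[|\Delta|^2/N_q]\ge(m\Psi)^2/(3m^2\Psi)=\Psi/3$. Substituting in (8) completes the proof. □

The next proof is a comparison with the Wright–Fisher model, followed by the standard device of counting ancestors (Kingman [9]).

**Proposition 10** *A state or transition whose expected usage in $A$ is $x$ is present in $A_m$ with probability at most $4x$.*

**Proof:** Write $y_+=\max(y,0)$. For $1\le j\le m$, let $J(j)$ be the number of distinct values among $j$ independent uniform draws from $\{1,\dots,m\}$. We claim that

$$E\left[(1-\hat x)_+^{\,j}\right]\ge E\left[(1-x)_+^{\,J(j)}\right].\tag{10}$$

This is trivial for $x\ge1$, so let $x<1$. By Proposition 4, $\hat x$ is the average of $m$ independent nonnegative integer variables of mean $x$. A convex function $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ for all integers $k\ge0$. So replacing these variables, one at a time, by Bernoulli variables of mean $x$ cannot increase the left-hand side. After the replacement, it is the probability that $j$ uniform draws from the $m$ variables all give zero. That is the right-hand side.

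Let $J_0=m$, and obtain $J_{k+1}$ as $J(J_k)$ using fresh draws. Given $A_{m-1}$, the item is absent from $A_m$ with probability at least $(1-x^{(m-1)})_+^m$. Applying (10) repeatedly, it is absent from $A_m$ with probability at least

$$E\left[(1-x)_+^{\,J_{m-1}}\right]\ge1-xE[J_{m-1}].$$

It remains to show that $E[J_{m-1}]\le4$. For $j\le m$,

$$E[J(j)]=m\left(1-\left(1-\tfrac1m\right)^j\right)\le j-\frac1m\binom j2+\frac1{m^2}\binom j3\le j-\frac{(j-1)^2}{3m}.$$

So $a_k=E[J_k]-1$ satisfies $a_{k+1}\le a_k-a_k^2/(3m)$, by Jensen's inequality. As long as these numbers are positive, $1/a_{k+1}\ge1/a_k+1/(3m)$. Since $a_0\le m$, we obtain $a_{m-1}\le3$. □

**Theorem 11** *Let $A$ have $n$ states and expected length $L$, and put $\nu=\min(n,L)$. For all $m\ge1$, all $0<\alpha<1$ and all integers $t\ge0$,*

$$\Pr(T>t)\le700\,\nu^{1-\alpha}L^\alpha\rho(\alpha)^t.\tag{11}$$

*Consequently*

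$$E[T]\le(2m+2)\left(\sqrt{8+\ln L}+\sqrt{8+\ln\nu}\right)^2.\tag{12}$$

**Proof:** Write $\rho=\rho(\alpha)$ and $\lambda=1-\frac1{3m}$. By (5), $\rho\ge1-\frac1{4m}$, so $\rho-\lambda\ge\frac1{12m}$.

Fix a state $q$ and let $V_q=\min(\Psi_q,2)$. If $g_q\le\frac13$ then $\Psi_q\le x_q\le\frac43$, and Proposition 9 gives $E[\hat V_q]\le\lambda V_q$. If $g_q>\frac13$, Proposition 9 and Jensen's inequality give $E[\hat V_q]\le V_q$, while

$$V_q\le\min(x_q,2)\le6\min(x_q,\tfrac13)\le6\min(u_q,1)\le6u_q^\alpha.$$

In both cases $E[\hat V_q]\le\lambda V_q+\frac2mu_q^\alpha$. We iterate this inequality, using Proposition 8:

$$E\big[V_q^{(t)}\big]\le\lambda^tV_q+\frac2m\,u_q^\alpha\sum_{j=0}^{t-1}\lambda^{t-1-j}\rho^j\le(V_q+24u_q^\alpha)\rho^t\le26\,x_q^\alpha\rho^t.\tag{13}$$

The last step uses $V_q\le\min(x_q,2)\le2x_q^\alpha$ and $u_q\le x_q$.

Given $A_t$, mark a most probable transition out of each of its states. The unmarked transitions out of $q$ have total expected usage

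$$x_q^{(t)}\left(1-\max_e\gamma^{(t)}(e)\right)\le\Psi_q^{(t)}.$$

If $A_{t+m}$ is not collapsed, it contains an unmarked transition. By Proposition 10, the conditional probability that it contains one out of $q$ is at most $\min(1,4\Psi_q^{(t)})\le4V_q^{(t)}$. Summing (13) over $q$ and using concavity,

$$\Pr(T>t+m)\le104\,\rho^t\sum_qx_q^\alpha\le104\,n^{1-\alpha}L^\alpha\rho^t.\tag{14}$$

To replace $n$ by $\nu$, apply (14) to the process started at $A_m$. By Proposition 10, the expected number of states of $A_m$ is at most $\min(n,4L)\le4\nu$. By Proposition 4, $E[L^{(m)}]=L$. Hölder's inequality then gives

$$\Pr(T>t+2m)\le416\,\nu^{1-\alpha}L^\alpha\rho^t.$$

By (5), $\rho^{-2m}\le e^{1/2}$, and $416e^{1/2}<700$. This proves (11) for $t\ge2m$. For smaller $t$ the right-hand side of (11) exceeds 1.

A tail bound $\Pr(T>t)\le Ce^{-\kappa t}$ with $C\ge1$ implies $E[T]\le1+(1+\ln C)/\kappa$. Since $1+\ln700<7.6$, (5) and (11) give

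$$E[T]\le1+(2m+2)\left(\frac{7.6+\ln\nu}\alpha+\frac{7.6+\ln L}{1-\alpha}\right).$$

Replacing 7.6 by 8 absorbs the initial 1. Finally, for $y,z\ge0$,

$$\inf_{0<\alpha<1}\left(\frac y\alpha+\frac z{1-\alpha}\right)=(\sqrt y+\sqrt z)^2,\tag{15}$$

which gives (12). □

## 6 Discussion and Conclusions

Theorems 7 and 11, together with the lower bounds in the appendix, give our main result.

**Theorem 12** *Run Algorithm 1 on a PDFA $A$ with any sample size $m\ge1$.*

*(a) With probability 1 the automaton collapses, and the survivor has distribution $\Lambda_A$.*

*(b) If $A$ contains a cycle, then*

$$\lim_{t\to\infty}\Pr(T>t)^{1/t}=\min_{0\le\alpha\le1}\frac{\Gamma(m+\alpha)}{\Gamma(m)\,m^\alpha}.$$

*(c) Let $T^*$ be the supremum of $E[T]$ over PDFAs with at most $n$ states and expected length at most $L$, and let*

$$\Phi=\left(\sqrt{\ln L}+\sqrt{\ln\min(n,L)}\right)^2.$$

*As $L\to\infty$, uniformly in $n$ and $m$,*

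$$(1-o(1))(2m-1)\Phi\le T^*\le(1+o(1))(2m+2)\Phi.$$

**Proof:** By Theorem 11, $T$ is finite with probability 1. By Theorem 7, $\Lambda_{A_t}(w)$ is a martingale with values in $[0,1]$. For $t\ge T$ it equals 1 if $w$ is the survivor and 0 otherwise. Bounded convergence gives (a). The upper bounds in (b) and (c) follow from (11) and (12), and the lower bounds follow from Theorem 15. □

The rate in (b) is $0.8856\ldots$ for $m=1$, and by (5) it is $1-\frac1{8m}+O(m^{-2})$ in general. The Wright–Fisher rate is $1-\frac1m$. So for large $m$ a single cycle slows the decay by a factor of eight, and no arrangement of further cycles slows it more.

The survivor can be very untypical of $A$. We have $\Lambda_A(w)\ge D_A(w)$ when $w$ repeats no state, and $\Lambda_A(w)=0$ otherwise. Hence

$$L_1(D_A,\Lambda_A)=2\Pr_{s\sim D_A}(s\text{ repeats a state}).$$

For example, the appendix of [11] considers an automaton that outputs $a$ with probability $1-\zeta$, and otherwise uses a self-loop to output a string in $ba^*b$. Its survivor is $bb$ with probability $\zeta$, however rarely the original automaton generates $bb$.

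Theorem 12 also gives a converse to Theorem 7: the loop-erased distribution accounts for every bounded quantity that the fitted automaton reproduces without bias.

**Corollary 13** *Fix $m$, and let $F$ be a bounded real function on the PDFAs whose graphs are subgraphs of a given graph. Then $E[F(\hat A)]=F(A)$ for all such $A$ if and only if $F(A)=\sum_w\Lambda_A(w)f(w)$ for some function $f$.*

**Proof:** One direction is Theorem 7. For the other, $F(A_t)$ is a bounded martingale, so $F(A)=E[F(A_T)]$. Let $f(w)$ be the value of $F$ on the collapsed automaton that generates $w$, and apply Theorem 12(a). □

The learner of [11] discards rarely used transitions, at a small cost in variation distance. The law of the survivor is stable under this operation, with an error that does not depend on $L$, on $m$, or on the number of generations.

**Corollary 14** *Let $A$ have $n$ states. Suppose that in any generation the learner may replace the fitted automaton by a PDFA that has a proper subset of its transitions and is within variation distance $\eta$ of it. Then collapse still occurs with probability 1, and the distribution of the survivor is within variation distance $n|\Sigma|\eta$ of $\Lambda_A$.*

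**Proof:** Lost transitions never return, so there are at most $n|\Sigma|$ replacements. Between replacements the process is Algorithm 1, which with probability 1 does not run forever without collapsing.

Loop erasure is a function of the string, so it does not increase variation distance. By Theorem 7, the vector $\Lambda_{A_t}$ is therefore a martingale started at $\Lambda_A$, plus at most $n|\Sigma|$ jumps of $L_1$ norm at most $\eta$. Take expectations and let $t\to\infty$. □

Our results do not cover a learner that merges distinct states when their suffix distributions drift close together. Merging creates new cycles and so changes the meaning of loop erasure. It would be interesting to identify the survivor in that setting, and also for probabilistic context-free grammars, where derivations are trees and Proposition 6 does not apply.

## References

[1] T. van Aardenne-Ehrenfest and N.G. de Bruijn. Circuits and Trees in Oriented Linear Graphs. *Simon Stevin, 28, pp. 203-217 (1951).*

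[2] A. Agresti. On the Extinction Times of Varying and Random Environment Branching Processes. *Journal of Applied Probability, 12, pp. 39-46 (1975).*

[3] A. Clark and F. Thollard. PAC-learnability of Probabilistic Deterministic Finite State Automata. *Journal of Machine Learning Research, 5, pp. 473-497 (2004).*

[4] J.P. Crutchfield and S. Whalen. Structural Drift: The Population Dynamics of Sequential Learning. *PLoS Computational Biology, 8(6) (2012). arXiv:1005.2714.*

[5] W.J. Ewens. *Mathematical Population Genetics I: Theoretical Introduction.* Second edition, Springer (2004).

[6] D.P. Gaver and P.A.W. Lewis. First-order Autoregressive Gamma Sequences and Point Processes. *Advances in Applied Probability, 12, pp. 727-745 (1980).*

[7] J. Geiger, G. Kersting and V.A. Vatutin. Limit Theorems for Subcritical Branching Processes in Random Environment. *Annales de l'I.H.P. Probabilités et Statistiques, 39, pp. 593-620 (2003).*

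[8] D. Kandel, Y. Matias, R. Unger and P. Winkler. Shuffling Biological Sequences. *Discrete Applied Mathematics, 71, pp. 171-185 (1996).*

[9] J.F.C. Kingman. On the Genealogy of Large Populations. *Journal of Applied Probability, 19A, pp. 27-43 (1982).*

[10] G.F. Lawler. A Self-avoiding Random Walk. *Duke Mathematical Journal, 47, pp. 655-693 (1980).*

[11] N. Palmer and P.W. Goldberg. PAC-learnability of Probabilistic Deterministic Finite State Automata in terms of Variation Distance. *Theoretical Computer Science, 387, pp. 18-31 (2007).*

[12] S. Riis. Drift and Selection in LLM Text Ecosystems. *arXiv:2604.08554 (2026).*

[13] M.E.A. Seddik, S.-W. Chen, S. Hayou, P. Youssef and M. Debbah. How Bad is Training on Synthetic Data? A Statistical Analysis of Language Model Collapse. *arXiv:2404.05090 (2024).*

[14] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal. AI Models Collapse when Trained on Recursively Generated Data. *Nature, 631, pp. 755-759 (2024).*

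[15] A.T. Suresh, A. Thangaraj and A.N.K. Khandavally. Rate of Model Collapse in Recursive Training. *arXiv:2412.17646 (2024).*

[16] P. Whittle. Some Distribution and Moment Formulae for the Markov Chain. *Journal of the Royal Statistical Society B, 17, pp. 235-242 (1955).*

[17] D.B. Wilson. Generating Random Spanning Trees More Quickly than the Cover Time. *Procs. of the 28th Annual ACM Symposium on Theory of Computing, pp. 296-303 (1996).*

## 7 Appendix

We prove the lower bounds in Theorem 12. Both come from states that every string visits, which are analysed in Lemma 16 below.

**Theorem 15** *(a) If $A$ contains a cycle, then $\liminf_{t\to\infty}\Pr(T>t)^{1/t}\ge\min_{0\le\alpha\le1}\rho(\alpha)$.*

*(b) Fix $0<\epsilon<1$, and let $\Phi$ be as in Theorem 12. For all $n\ge1$ and $L\ge2$ there is a PDFA over two symbols, with at most $n$ states and expected length $L$, such that*

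$$\Pr\big(T>(1-\epsilon)(2m-1)\Phi\big)\to1$$

*as $L\to\infty$, uniformly in $n$ and $m$.*

**Proof:** (a) Follow a path from $q_0$ towards a cycle, and let $q$ be the first state on it that lies on any cycle. Let $s$ be a string that follows this path to $q$, goes round a cycle through $q$, and then proceeds to $q_f$. With positive probability, all $m$ strings of the first sample equal $s$.

The states before $q$ lie on no cycle, so $s$ leaves each of them only once. On this event, then, every string of $A_1$ visits $q$. Also $x_q^{(1)}\ge2$, so $g_q^{(1)}\ge1$. An automaton with $g_q>0$ is not collapsed, so the claim follows from Lemma 16(i) applied to $A_1$.

(b) Let $B_{k,g}$ be the automaton with $k$ states in a line, in which each state emits $a$ and stays put with probability $g/(1+g)$, and otherwise emits $b$ and moves on. The last state moves on to $q_f$. Every state has $h_q=1$ and $g_q=g$, and the expected length is $k(1+g)$. Under Algorithm 1 the $k$ self-loops evolve independently. Put $\nu=\min(n,L)$ and $t=\lfloor(1-\epsilon)(2m-1)\Phi\rfloor$.

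Suppose first that $\ln\nu<(\ln L)^{2/3}$. Then $\Phi=(1+o(1))\ln L$. We take $B_{1,L-1}$ and apply Lemma 16(ii) with $\epsilon/2$ in place of $\epsilon$.

Otherwise take $k=\min(n,\lfloor L/2\rfloor)$ and $g=L/k-1$. Then $g\ge1$, $k\ge\nu/4$ and $kg\ge L/2$. Let $p$ be the probability that a given self-loop is present in $A_t$. By Lemma 16(i),

$$kp\ge\tfrac18\,e^{-6\sqrt{t/m}}\min_{0\le\alpha\le1}\nu^{1-\alpha}L^\alpha e^{-t\kappa(\alpha)}.$$

By (5) and (15),

$$t\kappa(\alpha)\le(1-\epsilon)\alpha(1-\alpha)\Phi\le(1-\epsilon)\big((1-\alpha)\ln\nu+\alpha\ln L\big).$$

Since $L\ge\nu$, the minimum above is at least $\nu^\epsilon$. Also $t/m\le2\Phi\le8\ln L$. Therefore

$$kp\ge\tfrac18\exp\left(\epsilon(\ln L)^{2/3}-6\sqrt{8\ln L}\right)\to\infty,$$

and $\Pr(T\le t)\le(1-p)^k\le e^{-kp}\to0$. □

At a state visited by every string, the number of returns evolves as a branching process in a random environment. We bound its survival probability by the usual second-moment and change-of-measure arguments for such processes (see [2,7]), keeping track of the dependence on $m$.

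**Lemma 16** *Suppose that $h_q=1$ and $g_q=g\ge1$ in $A$. Let $p_t=\Pr(g_q^{(t)}>0)$.*

*(i) For all $t\ge1$,*

$$p_t\ge\tfrac12\,e^{-6\sqrt{t/m}}\min_{0\le\alpha\le1}g^\alpha\rho(\alpha)^t.$$

*(ii) For fixed $0<\epsilon<1$, we have $p_t\to1$ as $g\to\infty$, uniformly in $m$ and in $t\le(1-\epsilon)(2m-1)\ln g$.*

**Proof:** Every string of $A_t$ is a string of $A$, so $h_q^{(t)}=1$ for all $t$. Put $X_t=mg_q^{(t)}$. By (1) and Proposition 4, for $t\ge1$ this is the total number of returns to $q$ in the sample drawn from $A_{t-1}$. The number of returns in one string is geometric, and so is Poisson with an exponentially distributed mean. We may therefore generate $X_t$ as a Poisson variable of mean $W_tX_{t-1}$, where $W_1,W_2,\dots$ are independent copies of $W$.

Let $R_k=\ln g+\sum_{i\le k}\ln W_i$. Conditional on all the $W_i$, the first two moments satisfy

$$E[X_k]=me^{R_k},\qquad E[X_k^2]=W_k^2E[X_{k-1}^2]+me^{R_k}.$$

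So the conditional ratio $E[X_t^2]/E[X_t]^2$ equals $1+\frac1m\sum_{k=1}^te^{-R_k}$. Applying the Cauchy–Schwarz inequality conditionally, and then averaging over the $W_i$,

$$p_t\ge E\left[\Big(1+\frac1m\sum_{k=1}^te^{-R_k}\Big)^{-1}\right].\tag{16}$$

(i) Let $\alpha\in[0,1]$ minimise $\alpha\ln g-t\kappa(\alpha)$, and let $\theta=\ln g-t\kappa'(\alpha)$ be the derivative there. Since $\kappa'(1)<0$ we have $\alpha<1$. Hence $\theta\ge0$ and $\alpha\theta=0$.

Tilt the distribution of each of $W_1,\dots,W_t$ by the density $W_i^\alpha/\rho(\alpha)$. Under the tilted measure the $\ln W_i$ are independent, with mean $-\kappa'(\alpha)$ and variance $-\kappa''(\alpha)\le2/m$. The mean of $R_k$ moves linearly from $\ln g$ to $\theta$ as $k$ goes from 0 to $t$, so it is nonnegative.

Put $d=2\sqrt{t/m}$. By Kolmogorov's inequality, with tilted probability at least $\frac12$ every $R_k$ with $k\le t$ is within $d$ of its mean. On that event,

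$$1+\frac1m\sum_{k=1}^te^{-R_k}\le\Big(1+\frac tm\Big)e^d\le e^{2d},$$

and the density of the original measure with respect to the tilted one is

$$\rho(\alpha)^tg^\alpha e^{-\alpha R_t}\ge\rho(\alpha)^tg^\alpha e^{-\alpha\theta-\alpha d}\ge\rho(\alpha)^tg^\alpha e^{-d}.$$

Substituting these bounds in (16) gives (i).

(ii) We use the original measure. By (5), $\kappa'(0)\le1/(2m-1)$, so $E[R_k]\ge\epsilon\ln g$ for all $k\le t$. The variance of $R_t$ is at most $2t/m\le4\ln g$. By Kolmogorov's inequality, with probability at least $1-16/(\epsilon^2\ln g)$ we have $R_k\ge\frac\epsilon2\ln g$ for all $k\le t$. On that event

$$\frac1m\sum_{k=1}^te^{-R_k}\le2g^{-\epsilon/2}\ln g,$$

which tends to zero. The claim follows from (16). □
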